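\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Var}{\mathrm{Var}}

\begin{document}
\title{On the overlap times in critically loaded queues with stationary dependence between arrivals and services}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a single-server queue with traffic intensity exactly one. The interarrival times are i.i.d., and so are the service times, but the two sequences may depend on each other in any stationary way. For spread-out marginals with a finite moment of some order greater than two, we prove that some dependence makes the steady-state overlap times finite if and only if the two variances are equal. When the variances are equal and the marginals have all moments, we also determine which moments of the maximum and minimum overlap time can be made finite: exactly those of order less than one if the third moments differ, and any prescribed one if they agree. The stabilizing dependence can be chosen with finite-dimensional distributions arbitrarily close to those of i.i.d.\ pairs with any given copula. The proofs rest on a one-sided stationary coupling of two random walks.
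\end{abstract}

\noindent\textbf{Keywords}: Queues, overlap time, critical load, stationary coupling, copula, strong approximation

\section{Introduction}
The overlap time of two customers is the time during which both are present in a service system. It entered queueing theory as a measure of exposure to infection \cite{kang,palomo21}; see also \cite{newman}. The maximum overlap time of a customer is its longest overlap with any other customer, and the minimum overlap time is the shorter of its overlaps with its two neighbours.

The maximum overlap time was analyzed in \cite{palomo} for the $M/M/1$ queue, and both quantities were analyzed in \cite{boxpen} for the $G/G/1$ queue, with arrivals independent of services. Dimitriou \cite{dim} removed this independence by joining each service time to the next interarrival time through a Farlie-Gumbel-Morgenstern (FGM) copula. That work raises the question of how much dependence can do to the overlap times.

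As long as the pairs (service time, interarrival time) are i.i.d., dependence does not change the order of magnitude in heavy traffic. With finite variances, and apart from the degenerate case in which the two times coincide at load one, the overlap times grow like $(1-\rho)^{-1}$ and are infinite at $\rho=1$. In this work we keep the renewal arrivals and the i.i.d.\ service times, and we allow any stationary dependence between the two sequences. The queue can then be stable at $\rho=1$ even though its interarrival and service distributions are different.

\subsection{Our contribution}
Let the interarrival and service distributions be spread out, with equal means and a finite moment of order $q>2$. We prove the following.
\begin{itemize}
\item Some stationary dependence makes the queue stable if and only if the two variances are equal (Theorems \ref{thmax} and \ref{thmin}). For example, Poisson arrivals can be served stably at load one with any such service distribution whose coefficient of variation is one.
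\item With equal variances, any prescribed moment of order $p<\min(1,q-2)$ of the overlap times can be made finite. If $q>3$ and the third moments differ, the mean is always infinite. If $q>3$ and they agree, any prescribed moment of order $p<q/3$ can be made finite. No agreement of fourth or higher moments is needed. For marginals with all moments this is a complete classification (Corollary \ref{cor}).
\item The stabilizing dependence can approximate any copula model in finite-dimensional distributions (Proposition \ref{prcop}). For unequal variances we find the smallest possible heavy-traffic constant (Proposition \ref{prht}).
\end{itemize}
The stabilizing dependence is obtained by duality and compactness. It is not explicit, it may depend on $p$, and we do not claim that it is non-anticipating. Lattice marginals are not covered, and we do not claim that the bound $q/3$ is optimal.

We now describe the model. Customers are served in order of arrival. Customer $n$ has service time $S_n$, and $A_n$ is the time until the next arrival. Let $F$ and $G$ be distributions on $[0,\infty)$ with the same finite mean. A \emph{joining} of $F$ and $G$ is a stationary sequence $(A_n,S_n)_{n\in\Z}$ in which $(A_n)$ is i.i.d.\ with law $F$ and $(S_n)$ is i.i.d.\ with law $G$. The copula models are the joinings in which the pairs are i.i.d. By \cite{loynes}, the steady-state waiting time is
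\[
W_n=\sup_{k\ge0}\sum_{i=1}^{k}(S_{n-i}-A_{n-i}),\qquad\text{so that}\qquad W_{n+1}=[W_n+S_n-A_n]^+ .
\]
The joining is \emph{stable} if $W_0<\infty$ a.s. The maximum and minimum overlap times are $M_n=\max(W_n,W_{n+1})$ and $V_n=\min(W_n,W_{n+1})$; see \cite{boxpen}. They satisfy
\begin{equation}\label{sand}
W_n-A_n\le V_n\le W_n\le M_n\le W_n+S_n .
\end{equation}
The queue \emph{at load} $\rho<1$ is obtained by replacing $S_n$ with $\rho S_n$. A distribution is \emph{spread out} if one of its convolution powers has a nonzero absolutely continuous part. Every distribution with a density is spread out.

Loynes \cite{loynes} showed that the load decides stability for stationary ergodic input, except when it equals one. Stability at load one has been studied for scheduled traffic with deterministic service \cite{araman}, where the arrivals stay close to a fixed schedule. Here both inputs fluctuate like random walks. For i.i.d.\ pairs, M\"uller \cite{muller} proved that stronger positive dependence decreases the waiting time in the increasing convex order.

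Our problem is also one of strong approximation. Two walks with equal means and variances and finite fourth moments can be coupled with bounded mean square error at any single time \cite{rio}. Over a whole path, the coupling of Koml\'os, Major and Tusn\'ady \cite{kmt} has error $O(\log n)$ under exponential moments. B\'artfai \cite{bartfai} showed that $o(\log n)$ is then impossible unless the step distributions are equal. Stability asks for something different: an error that is tight and is bounded on one side for all time. We are not aware of such a coupling in the literature.

Section \ref{secmax} contains the existence results, stated for the maximum overlap time. Section \ref{secmin} contains their converses, stated for the minimum overlap time. Section \ref{secgen} treats a prescribed copula and loads below one, and Section \ref{secnum} gives examples.

\section{The maximum overlap time}\label{secmax}
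We begin with a lemma that allows us to work with blocks of customers.

\begin{lemma}\label{lblock}
Let $0<\rho\le1$, and let $(\bar A_b,\bar S_b)$ be an ergodic joining of $F^{*m}$ and $G^{*m}$, with waiting times $\bar W_b$ at load $\rho$. There is an ergodic joining of $F$ and $G$, with customers grouped in blocks of $m$, in which at load $\rho$ every customer of block $b$ waits at most $\bar W_{b-1}+\bar S_{b-1}+\bar S_b$. The bound survives any reordering of the interarrival times or of the service times within blocks.
\end{lemma}
\begin{proof}
Give block $b$ the total service time $\bar S_b$ and the total interarrival time $\bar A_{b-1}$. Split each total into $m$ terms, independently, using the conditional law of an i.i.d.\ sample given its sum. Place the origin uniformly in block $0$. This gives an ergodic joining. A sum of $\rho S_i-A_i$ that starts in block $a$ and ends in block $b$ is at most $\sum_{i=a}^{b-2}(\rho\bar S_i-\bar A_i)+\bar S_{b-1}+\bar S_b$, and the same holds if it ends with the last customer of block $b-1$.
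\end{proof}

The following theorem is our main result.

\begin{theorem}\label{thmax}
Let $F$ and $G$ be spread out, with equal means, equal variances and a finite moment of order $q>2$. Suppose that either
\begin{itemize}
\item[(i)] $0<p<\min(1,q-2)$, or
\item[(ii)] $1<p<q/3$ and the third moments of $F$ and $G$ are equal.
\end{itemize}
Then there is an ergodic joining with $E(M_0^p)<\infty$ at load one.
\end{theorem}

We derive it from a result on random walks. Say that a distribution on $\R$ satisfies (D) if it dominates a positive multiple of Lebesgue measure on some interval.

\begin{theorem}\label{thwalk}
Let $F$ and $G$ be distributions on $\R$ that satisfy (D), with equal means, equal variances and a finite absolute moment of order $q>2$. Assume (i) or (ii). Then there is a stationary ergodic sequence $(A_n,S_n,H_n)_{n\in\Z}$ in which $(A_n)$ is i.i.d.\ with law $F$, $(S_n)$ is i.i.d.\ with law $G$, and
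\begin{equation}\label{cob}
S_n-A_n=H_n-H_{n-1},\qquad H_n\ge0,\qquad E(H_0^p)<\infty .
\end{equation}
In particular, the differences $\sum_{i=1}^n(S_i-A_i)$ are tight, and they are all at least $-H_0$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thmax}]
For all large $m$, the laws $F^{*m}$ and $G^{*m}$ satisfy (D); see \cite[Section VII.1]{asmussen}. They inherit the moment assumptions, so Theorem \ref{thwalk} applies to them. By \eqref{cob}, $\bar W_{b+1}\le H_b$. Now use Lemma \ref{lblock} and \eqref{sand}.
\end{proof}

The rest of this section proves Theorem \ref{thwalk}. The idea is to change the step distribution gradually from $F$ to $G$ while only raising the path of the walk. Lemma \ref{lexch} shows that a local change preserving the sum of the steps can be made by raising the path, if the changed piece is allowed to reappear at another place. Proposition \ref{prcost} bounds the rate at which the path has to be raised, and duality turns this bound into a coupling.

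After an affine change of variable, $F$ and $G$ have mean $0$ and variance $1$. Put $P=P_t=(1-t)F+tG$ for $0\le t\le1$. Constants $C$ depend only on $F$, $G$ and the exponents involved, and never on $t$. In case (i) let $r=\min(q,3)$ and $\bar q=2+p$. In case (ii) let $r=q$, and choose $\bar p,\bar q$ with $3p<3\bar p<\bar q<q$. In both cases
\[
2+p\le\bar q<r\le q .
\]
Let $\kappa$ be a translated and rescaled copy of the probability density proportional to $e^{-1/(1-x^2)}1\{|x|<1\}$. We place it in the interval given by (D) for $F$ if $t\le1/2$, and in the one for $G$ otherwise. We identify densities with measures. For some $\alpha\in(0,1)$ that does not depend on $t$, and every $d$,
\begin{equation}\label{kap}
P\ge\alpha\kappa,\qquad|\kappa^{(d)}|\le C_dP,\qquad\kappa^{(d)}/\kappa\text{ has all moments under }\kappa .
\end{equation}

A \emph{word} is a finite sequence $z=(z_1,\ldots,z_\ell)$. We write $\Sigma z$ for its sum and $\|z\|=\max_k|z_1+\cdots+z_k|$. Two words are \emph{compatible} if they have the same length $\ell$ and the same sum, and we then put
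\[
R(z,z')=\sqrt\ell+\|z\|+\|z'\| .
\]
Let $\mathbf P_z$ be the law of the two-sided sequence with $z$ in positions $1,\ldots,\ell$ and i.i.d.\ entries of law $P$ elsewhere. Finally, $(\tau_jx)_k=x_{k+j}$ and $(\nabla h)_k=h_k-h_{k-1}$.

\subsection{Exchanging two words}
\begin{lemma}\label{lsort}
Let $\cD\subset\R^L$ be a decreasing set and $\cU\subset\R^L$ an increasing set, both of positive $P^L$-measure. One can couple
\[
(Y,B)\sim P^L(\cdot\,|\,\cD)\otimes P^L(\cdot\,|\,\cU)\quad\text{with}\quad(\tilde B,\tilde Y)\sim P^L(\cdot\,|\,\cU)\otimes P^L(\cdot\,|\,\cD)
\]
so that $\tilde B-Y=B-\tilde Y\ge0$ in every coordinate.
\end{lemma}
\begin{proof}
Under $P^L\otimes P^L$, condition on the $L$ unordered pairs of corresponding coordinates. What remains is a uniform $\omega\in\{0,1\}^L$, where $\omega_i=1$ means that the first vector receives the larger member of pair $i$. The event $\cD\times\cU$ is decreasing in $\omega$. The event $\cU\times\cD$ is increasing, and it is the image of the first under $\omega\mapsto1-\omega$. The two events therefore have the same conditional probability, so the unordered pairs have the same law given either of them.

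By Harris' inequality \cite{harris}, conditioning the uniform law on a decreasing event makes it stochastically smaller, and conditioning on an increasing event makes it stochastically larger. Strassen's theorem \cite{strassen} gives a coupling with $\omega\le\tilde\omega$. It can be chosen measurably, since $\{0,1\}^L$ has finitely many subsets.
\end{proof}

The next lemma is the key step. It is a shift-coupling in the sense of \cite{aldous}, with a sign constraint.

\begin{lemma}\label{lexch}
Let $z,z'$ be compatible. One can construct, measurably in $(z,z')$, a sequence $X\sim\mathbf P_z$, a random sequence $h$, a random integer $T\ge0$ and a random $\Lambda\ge1$ such that
\[
\tau_T(X+\nabla h)\sim\mathbf P_{z'},\qquad0\le h_k\le\Lambda1\{|k|\le\Lambda^2\},\qquad T\le\Lambda^2,\qquad E(\Lambda^{\bar q})\le CR(z,z')^{\bar q}.
\]
\end{lemma}
\begin{proof}
The construction proceeds in rounds. A round starts with two compatible words, again called $z,z'$, and a radius $R\ge R_0\ge1$ such that $\ell\le R^2$ and $\|z\|,\|z'\|\le R$. The first radius is $\max(R_0,R(z,z'))$. Put $L=\lceil R^2\rceil$ and $m=2L+\ell\le5R^2$. For a constant $K\ge2$, define
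\[
\cD=\{y\in\R^L:\Sigma y\le K\sqrt L\},\qquad\cU=\{y\in\R^L:\Sigma y\ge(K+6)\sqrt L\},
\]
\[
\cE=\cU\times\{\zeta\in\R^\ell:\|\zeta\|\le2R\}\times\cU\subset\R^m .
\]
Let $Y$ and $Y'$ be the $L$ entries of $X$ immediately to the left and to the right of $z$. The round \emph{succeeds} if $Y,Y'\in\cD$. By Chebyshev's inequality it fails with probability at most $2K^{-2}$.

\emph{A failed round.} The next round starts with the concatenated words $YzY'$ and $Yz'Y'$ and the radius $R_1=3R+\|Y\|+\|Y'\|$. The inequalities of Doob and Rosenthal give $E(R_1^q)\le CR^q$, with $C$ independent of $K$ and $R_0$. By H\"older's inequality we can fix $K$ so large that
\begin{equation}\label{contr}
E(R_1^{\bar q};\text{ failure})\le\tfrac12R^{\bar q}.
\end{equation}
We then fix $R_0$ so large that $P^L(\cU)$ is bounded below for $L\ge R_0^2$, uniformly in $t$. This is possible by Lyapunov's central limit theorem. Kolmogorov's inequality gives $P^\ell(\|\zeta\|\le2R)\ge3/4$, so $P^m(\cE)\ge1/C$.

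\emph{A successful round.} Cut the sequence to the right of $Y'$ into consecutive windows of length $m$. Let the $J$th window be the first that lies in $\cE$, and write it as $B\zeta B'$. Apply Lemma \ref{lsort} independently to $(Y,B)$ and to $(Y',B')$. Make the replacement
\[
\cdots\,|\,Y\,z\,Y'\,|\,\text{$J-1$ windows}\,|\,B\,\zeta\,B'\,|\,\cdots
\quad\longmapsto\quad
\cdots\,|\,\tilde B\,\zeta\,\tilde B'\,|\,\text{$J-1$ windows}\,|\,\tilde Y\,z'\,\tilde Y'\,|\,\cdots,
\]
leaving all other entries unchanged, and put $T=mJ$.

Let $h_k$ be the sum of the changes in positions up to $k$. Put $\eta=\Sigma\tilde B-\Sigma Y$, $\eta'=\Sigma\tilde B'-\Sigma Y'$ and $\delta=\Sigma\zeta-\Sigma z$. Then $\eta,\eta'\ge6R$ and $|\delta|\le3R$. Over the first changed window, $h$ increases from $0$ to $\eta$, then stays within $3R$ of $\eta$ while moving to $\eta+\delta$, and then increases to $\eta+\eta'+\delta$. Over the second, it decreases to $\eta'+\delta\ge3R$, then stays within $3R$ of this value while moving to $\eta'$, and then decreases to $0$. Here we used $\Sigma z'=\Sigma z$. Hence $h\ge0$, and the stated bounds on $h$ and $T$ hold with
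\[
\Lambda=\eta+\eta'+6R+\sqrt{m(J+1)}.
\]
The variable $J$ is geometric with parameter $P^m(\cE)\ge1/C$, and $\cD,\cU$ have probabilities at least $1/C$. Therefore $E(\Lambda^{\bar q}\,|\,\text{success})\le CR^{\bar q}$. Some round succeeds a.s., and summing over the rounds with \eqref{contr} gives the moment bound.

\emph{The new law.} Given success and $J$, the pieces of the new sequence are independent. The words $\tilde Y,\tilde Y'$ have law $P^L(\cdot\,|\,\cD)$, and the entries to the right of $\tilde Y'$ are i.i.d. Reading to the left from $\tilde Y$, we see $J-1$ windows of law $P^m(\cdot\,|\,\cE^c)$, one window of law $P^m(\cdot\,|\,\cE)$, and then i.i.d.\ entries. Since $J$ is geometric with parameter $P^m(\cE)$, this is an i.i.d.\ sequence.

Now let $z,z'$ denote the original words again. We have shown that, given the pairs $(Y,Y')$ of the failed rounds and success in the next round, $\tau_T(X+\nabla h)$ has the law $\mathbf P_{z'}$ conditioned on the same information. This information has the same distribution under $\mathbf P_z$ and $\mathbf P_{z'}$. Hence the unconditional law is $\mathbf P_{z'}$.
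\end{proof}

\subsection{Matching the sums}
To apply Lemma \ref{lexch} to two different first steps, we extend them to compatible words. We use the classical maximal coupling \cite{griffeath}.

\begin{lemma}\label{lmatch}
Let $\mu,\mu'$ be distributions on $\R$ with finite $r$th absolute moments, whose moments agree at all integer orders less than $r$. There is a random compatible pair $(z,z')$ such that
\[
E(\mathbf P_z)=\int\mathbf P_x\,\mu(dx),\qquad E(\mathbf P_{z'})=\int\mathbf P_x\,\mu'(dx),\qquad E(R(z,z')^{\bar q})\le C .
\]
Here $x$ is read as a word of length one, and $C$ also depends on the $r$th absolute moments of $\mu,\mu'$.
\end{lemma}
\begin{proof}
Put $\nu=\mu'-\mu$. We first show that
\begin{equation}\label{tv}
\|\nu*P^{*n}\|_{TV}\le Cn^{-r/2}.
\end{equation}
The function $(\kappa^{*k})'$ is the image under summation of the signed measure $k^{-1}\sum_{i\le k}(\kappa'/\kappa)(u_i)\,\kappa^{\otimes k}(du)$. Its $L^1$ norm is therefore at most $Ck^{-1/2}$. Splitting $\kappa^{*k}$ into $i$ factors gives $\|(\kappa^{*k})^{(i)}\|_1\le C_ik^{-i/2}$ for $k\ge i$.

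Let $d=\lceil r\rceil-1$ and $k>d$, and expand $\kappa^{*k}(\cdot-x)$ in $x$ to degree $d$. The $L^1$ norm of the remainder is at most
\[
C\min\{(|x|/\sqrt k)^d,(|x|/\sqrt k)^{d+1}\}\le C(|x|/\sqrt k)^r .
\]
The polynomial part has $\nu$-integral zero, so $\|\nu*\kappa^{*k}\|_{TV}\le Ck^{-r/2}$. By \eqref{kap}, $P^{*n}$ is a mixture of laws with a convolution factor $\kappa^{*k}$, where $k$ is binomial$(n,\alpha)$. The event $k<\alpha n/2$ has exponentially small probability, and \eqref{tv} follows.

Start with the measures $\mu,\mu'$ on words of length one. At stage $n$ we have two measures of equal mass on words of length $n$. Take the minimum of their images under $\Sigma$. From each measure remove the part with that image, by stopping each word with a probability that depends only on its sum. Couple the two removed parts so that the sums agree, and extend the remaining words by an independent entry of law $P$.

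At stage $n$ the two images differ by $\nu*P^{*(n-1)}$. By \eqref{tv}, the common length $\ell$ of the resulting pair satisfies $\Pr(\ell>n)\le Cn^{-r/2}$, so $E(\ell^{\bar q/2})\le C$. Each of the two words is a sequence of independent entries stopped at a randomized stopping time. This gives the two identities. The moment inequality for stopped sums \cite[Section 1.5]{gut} and Doob's inequality give $E(\|z\|^{\bar q})\le C(1+E(\ell^{\bar q/2}))$, and likewise for $z'$.
\end{proof}

\subsection{The cost of changing the step distribution}
We write $p'$ and $\bar p'$ for the conjugate exponents of $p$ and $\bar p$.

\begin{proposition}\label{prcost}
Let $\phi$ and $w_0,\ldots,w_N\ge0$ be bounded Borel functions on $\R^N$ such that
\begin{equation}\label{lip}
\phi(x+\nabla h)-\phi(x)\le\sum_{k=0}^N\big(w_k(x)h_k+h_k^p\big),\qquad x\in\R^N,\quad h_0,\ldots,h_N\ge0 .
\end{equation}
In case (i) assume that all $w_k$ vanish, and put $\cW=N+1$. In case (ii) put $\cW=\sum_{k=0}^N(1+\|w_k\|_{L^{p'}(P_t^N)})$. There are constants $C$ and $\beta\in[0,1)$, independent of $N$, $\phi$ and $w$, such that
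\[
\frac{d}{dt}\int\phi\,dP_t^N\le C(1-t)^{-\beta}\,\cW,\qquad0\le t<1 .
\]
\end{proposition}
\begin{proof}
Every difference $x'-x$ equals $\nabla h$ for some $h$ with $0\le h_k\le2\|x'-x\|$. Hence $\phi$ is continuous, and in case (ii) it is Lipschitz. Regard $\phi$ and $w_k$ as functions on $\R^\Z$ of the coordinates $1,\ldots,N$. For a word $z$ of length $\ell$ put
\[
\Psi(z)=\sum_{j\in\Z}\Big(\int\phi\circ\tau_j\,d\mathbf P_z-\int\phi\,dP^\Z\Big).
\]
At most $N+\ell$ terms are nonzero. By the product rule,
\begin{equation}\label{der}
\frac{d}{dt}\int\phi\,dP_t^N=\int\Psi(x)\,(G-F)(dx).
\end{equation}

\emph{Step 1: the cost of an exchange.} Let $\gamma=1$ in case (i). In case (ii) let $\gamma$ be the conjugate exponent of $p'/\bar p'>1$. Suppose that $(z,z')$ is a random compatible pair with $E(R(z,z')^{\bar q})<\infty$, and that $E(\mathbf P_z)$ has a density $f$ with respect to $P^\Z$. We claim that
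\begin{equation}\label{jump}
E\big(\Psi(z')-\Psi(z)\big)\le C\,E(R(z,z')^{\bar q})\,\|f\|_{L^\gamma(P^\Z)}\,\cW .
\end{equation}

First fix $(z,z')$. Take $X,h,T,\Lambda$ from Lemma \ref{lexch}, and put $X'=\tau_T(X+\nabla h)$. Then
\[
\sum_{|j|\le n}E\big(\phi(\tau_jX')-\phi(\tau_j(X+\nabla h))\big)=\sum_{i\ge0}E\big(1\{T>i\}[\phi(\tau_{n-i}X')-\phi(\tau_{-n-1-i}X')]\big).
\]
The variables $\phi(\tau_jX')$ are bounded and $N$-dependent, and they have a common mean for large $|j|$. They therefore converge weakly in $L^2$ to that mean as $|j|\to\infty$. Since $E(T)<\infty$, the right-hand side tends to $0$ by dominated convergence. Only $O(N+\Lambda^2)$ of the terms $\phi(\tau_j(X+\nabla h))-\phi(\tau_jX)$ are nonzero, so \eqref{lip} gives
\[
\Psi(z')-\Psi(z)=\sum_jE\big(\phi(\tau_j(X+\nabla h))-\phi(\tau_jX)\big)\le\sum_{k=0}^N\sum_jE\big(w_k(\tau_jX)h_{k+j}+h_{k+j}^p\big).
\]

Now average over $(z,z')$, so that $X$ has density $f$. We have $\sum_jE(h_j^p)\le3E(\Lambda^{2+p})\le3E(\Lambda^{\bar q})$, which settles case (i). In case (ii), two applications of H\"older's inequality give
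\[
E\big(w_k(\tau_jX)h_{k+j}\big)\le\|f\|_\gamma^{1/\bar p'}\,\|w_k\|_{p'}\,E(h_{k+j}^{\bar p})^{1/\bar p}.
\]
Moreover, $E(h_j^{\bar p})\le E(\Lambda^{\bar q})\max(1,|j|)^{-(\bar q-\bar p)/2}$. The $\bar p$th roots of these bounds are summable because $\bar q>3\bar p$. Since $\|f\|_\gamma\ge1$ and $\Lambda\ge1$, this proves \eqref{jump}.

\emph{Step 2: the part with vanishing moments.} In case (i) put $\nu=0$. In case (ii) put $\nu=\sum_{4\le d<q}a_d\kappa^{(d)}$, with coefficients chosen so that $G-F-\nu$ annihilates all polynomials of degree less than $q$. This is possible because $G-F$ annihilates cubic polynomials, while $\int x^i\kappa^{(d)}(x)dx$ is zero for $i<d$ and nonzero for $i=d$.

Let $c=1+\|\nu\|_{TV}/2$, $\mu=(F+\nu^+)/c$ and $\mu'=(G+\nu^-)/c$. Then $G-F-\nu=c(\mu'-\mu)$, and Lemma \ref{lmatch} applies to $\mu,\mu'$. For the pair it provides, Fubini's theorem gives $E\Psi(z)=\int\Psi\,d\mu$ and $E\Psi(z')=\int\Psi\,d\mu'$, because $E(\ell)<\infty$. By \eqref{kap}, $f\le C/(1-t)$. As $f$ is a probability density, $\|f\|_\gamma\le C(1-t)^{-\beta}$ with $\beta=1-1/\gamma$. Thus \eqref{jump} gives
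\[
\int\Psi\,d(G-F-\nu)\le C(1-t)^{-\beta}\cW .
\]
By \eqref{der}, case (i) is complete. In case (ii) it remains to prove that
\begin{equation}\label{smooth}
\Big|\int\Psi(x)\kappa^{(d)}(x)\,dx\Big|\le C\cW,\qquad4\le d<q .
\end{equation}

\emph{Step 3: two estimates for the smooth entries.} Generate $X\sim P^\Z$ by marking each site independently with probability $\alpha$. Draw the marked entries from $\kappa$ and the others from $(P-\alpha\kappa)/(1-\alpha)$. Let $\cdots<j_0\le0<j_1<\cdots$ be the marked sites, and put $U_i=X_{j_i}$. The $U_i$ are i.i.d.\ with density $\kappa$. They are independent of the \emph{skeleton}, which consists of the marks and the unmarked entries. For a function $g$ on $\R^m$ with mean zero under $\kappa^{\otimes m}$, put
\[
\langle g\rangle=\sum_{i\in\Z}E\big(\phi(X)\,g(U_{i+1},\ldots,U_{i+m})\big).
\]
Even conditionally on the skeleton, only the terms with $-m<i<N$ can be nonzero. We may therefore sum over the position $j_{i+1}$ instead of over $i$, which gives
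\begin{equation}\label{palm}
\langle g\rangle=\alpha\int E\Psi(z(u))\,g(u)\,\kappa^{\otimes m}(du).
\end{equation}
Here $z(u)$ is the word made of $u_1,\ldots,u_m$, separated by independent geometric runs of unmarked entries. In particular, the integral in \eqref{smooth} equals $\alpha^{-1}\langle\kappa^{(d)}/\kappa\rangle$.

Call $g$ \emph{balanced} if $E(g(U_1,\ldots,U_m)\,|\,U_1+\cdots+U_m)=0$. Our first estimate is
\begin{equation}\label{bal}
|\langle g\rangle|\le Cm^{\bar q}\|g\|_\gamma\,\cW\qquad\text{for balanced }g .
\end{equation}
To prove it, let $c_g=\|g\|_1/2>0$. The laws $g^-\kappa^{\otimes m}/c_g$ and $g^+\kappa^{\otimes m}/c_g$ have the same image under summation, so we can draw $u$ and $u'$ from them with equal sums. Using the same unmarked runs for both gives a compatible pair $(z(u),z(u'))$. Minkowski's inequality gives $E(R^{\bar q})\le Cm^{\bar q}$ for this pair. Its density $f$ is the conditional expectation given $X$ of $1\{j_1=1\}g^-(U_1,\ldots,U_m)/(\alpha c_g)$, so $\|f\|_\gamma\le\|g\|_\gamma/(\alpha c_g)$. Now apply \eqref{jump} and \eqref{palm}, and repeat with $-g$.

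Given the skeleton, $\phi(X)$ is a Lipschitz function of finitely many $U_i$. It is thus a.s.\ differentiable in them, with partial derivatives $\partial_i\phi$. Raising $U_i$ and lowering $U_{i+1}$ by $\epsilon$ adds $\nabla h$ to $X$, where $h=\epsilon1_{[j_i,j_{i+1})}$. Since $p>1$, \eqref{lip} gives
\[
\partial_i\phi-\partial_{i+1}\phi\le\sum_{j_i\le k<j_{i+1}}w_k(X),
\]
with $w_k=0$ for $k\notin\{0,\ldots,N\}$. The left-hand sides add up to zero over $i\in\Z$, so their positive and negative parts have equal sums. This gives the second estimate,
\begin{equation}\label{var}
E\sum_i|\partial_i\phi-\partial_{i+1}\phi|\le2\sum_kE(w_k(X))\le2\cW .
\end{equation}

\emph{Step 4: proof of \eqref{smooth}.} We spread the $d$ derivatives over windows of doubling length, as in multiscale proofs of the Boltzmann-Gibbs principle \cite{jara}. For $1\le a\le d$ put
\[
\xi_{a,n}=\frac1n\sum_{j=0}^{n-1}\frac{\kappa'}{\kappa}(U_{a+jd}),\qquad g_n=\prod_{a=1}^d\xi_{a,n}.
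\]
Factors with different $a$ are independent. By Rosenthal's inequality, $\|\xi_{a,n}\|_k\le C_kn^{-1/2}$ for every $k$. Since $(\kappa')^{*d}=\kappa^{(d)}*\kappa^{*(d-1)}$, the function $g_1-(\kappa^{(d)}/\kappa)(U_1)$ is balanced. By \eqref{bal}, it suffices to bound $\langle g_1\rangle$. Also
\[
|\langle g_n\rangle|\le C(N+dn)\|\phi\|_\infty n^{-d/2}\to0\qquad(n\to\infty).
\]
Summing over $n=1,2,4,\ldots$, we see that \eqref{smooth} follows from
\begin{equation}\label{dyad}
|\langle g_n-g_{2n}\rangle|\le Cn^{-1/4}\cW .
\end{equation}

Changing one factor at a time writes $g_n-g_{2n}$ as a sum of $d$ terms $(\xi_{a,n}-\xi_{a,2n})\Pi$. Here $\Pi$ is a product of $d-1\ge3$ factors and does not involve the variables $U_{a+jd}$. Thus $\|\Pi\|_k\le C_kn^{-3/2}$ for every $k$. Write $\Pi=\Pi'+\Pi''$ with $\Pi'=\Pi1\{|\Pi|\le n^{-5/4}\}$.

By Markov's inequality, $\|\Pi''\|_\gamma$ decays faster than every power of $n$. The function $(\xi_{a,n}-\xi_{a,2n})\Pi''$ of $U_1,\ldots,U_{2dn}$ is balanced, because the $2n$ variables $U_{a+jd}$ are exchangeable given their sum and the other variables. By \eqref{bal}, it contributes at most $Cn^{-1}\cW$.

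For the term with $\Pi'$ we integrate by parts in the variables $U_{i+a+jd}$. The $i$th summand of $\langle(\xi_{a,n}-\xi_{a,2n})\Pi'\rangle$ is then bounded in absolute value by
\[
n^{-5/4}E\Big|\frac1n\sum_{j<n}\partial_{i+a+jd}\phi-\frac1{2n}\sum_{j<2n}\partial_{i+a+jd}\phi\Big|\le n^{-5/4}E\sum_{i<l<i+2dn}|\partial_l\phi-\partial_{l+1}\phi| .
\]
By \eqref{var}, the sum over $i$ is at most $4dn^{-1/4}\cW$. This proves \eqref{dyad} and the proposition.
\end{proof}

\subsection{Construction of the joining}
\begin{proof}[Proof of Theorem \ref{thwalk}]
For $a,s\in\R^N$ let $c(a,s)$ be the minimum of $\sum_{k=0}^NH_k^p$ over all $H\ge0$ with $s=a+\nabla H$. The minimizer is the sequence of partial sums of $s-a$ minus its least value, so $c$ is continuous. We first show that some coupling of $F^N$ and $G^N$ has expected cost at most $CN$. By Kantorovich duality \cite[Theorem 5.10]{villani}, it suffices to prove
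\begin{equation}\label{dual}
\int v\,dG^N-\int u\,dF^N\le CN
\end{equation}
for all bounded continuous $u,v$ with $v(s)-u(a)\le c(a,s)$.

We use infimal convolution, as in \cite{bgl}. For $\lambda\ge1$ put
\[
\phi_\lambda(x)=\min_{H\ge0}\Big\{u(x-\nabla H)+\lambda\sum_kH_k^p\Big\}.
\]
The minimum is attained in the compact set $\{H\ge0:\sum_kH_k^p\le2\|u\|_\infty\}$. Let $H^\lambda(x)$ be a Borel choice of minimizer. We have $v\le\phi_1$ and $\phi_\lambda\le u$. Using $H^\lambda(x)+h$ as a competitor at $x+\nabla h$ gives
\begin{equation}\label{comp}
\phi_\lambda(x+\nabla h)-\phi_\lambda(x)\le\lambda\sum_k\big((H_k^\lambda(x)+h_k)^p-H_k^\lambda(x)^p\big),\qquad h\ge0 .
\end{equation}

In case (i), \eqref{comp} shows that $\phi_1$ satisfies \eqref{lip} with $w=0$. Integrating the bound of Proposition \ref{prcost} over $t$ gives \eqref{dual}.

In case (ii), $(y+h)^p-y^p\le C_p(y^{p-1}h+h^p)$ for $y,h\ge0$. So $\phi_\lambda/(C_p\lambda)$ satisfies \eqref{lip} with $w_k=(H_k^\lambda)^{p-1}$. Put
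\[
\Phi(t,\lambda)=\int\phi_\lambda\,dP_t^N,\qquad e(t,\lambda)=\sum_k\int(H_k^\lambda)^p\,dP_t^N .
\]
Since $\|w_k\|_{p'}\le1+\int(H_k^\lambda)^pdP_t^N$, Proposition \ref{prcost} gives
\[
\partial_t\Phi(t,\lambda)\le\lambda\,b(t)\,(N+e(t,\lambda)),\qquad\text{where }b(t)=C(1-t)^{-\beta}.
\]
For $1\le\lambda'\le\lambda$, using $H^\lambda$ as a competitor gives $\Phi(t,\lambda')\le\Phi(t,\lambda)-(\lambda-\lambda')e(t,\lambda)$. Choose $\lambda(t)=\exp\int_t^1b$, which is finite because $\beta<1$. The function $t\mapsto\Phi(t,\lambda(t))$ is continuous on $[0,1]$, and $e(t,\lambda)$ is continuous in $t$ for fixed $\lambda$. The last two inequalities therefore bound the upper right derivative of $\Phi(t,\lambda(t))$ by
\[
\lambda b\,(N+e)-\lambda b\,e=-N\frac{d\lambda}{dt}.
\]
Hence $\Phi(1,1)-\Phi(0,\lambda(0))\le(\lambda(0)-1)N$, which implies \eqref{dual}.

For every $N$ we now have $A\sim F^N$, $S\sim G^N$ and $H\ge0$ with $S-A=\nabla H$ and $\sum_kE(H_k^p)\le CN$. Extend the three sequences by zeros, and shift them by an independent uniform element of $\{1,\ldots,N\}$. The resulting laws are tight in the product topology. Any limit point is stationary and has the required i.i.d.\ marginals. It satisfies \eqref{cob}, the moment bound following from Fatou's lemma. Since i.i.d.\ laws are ergodic, almost every ergodic component of the limit has the same properties.
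\end{proof}

\section{The minimum overlap time}\label{secmin}
We next show that the matching conditions in Theorem \ref{thmax} are necessary, even for the smaller of the two overlap times. No smoothness is needed.

\begin{theorem}\label{thmin}
Let $F$ and $G$ have equal means and finite variances, and consider any joining at load one.
\begin{itemize}
\item[(a)] If $V_0<\infty$ a.s., then the variances are equal.
\item[(b)] If $F$ and $G$ have finite third moments and $E(V_0)<\infty$, then the third moments are equal.
\end{itemize}
\end{theorem}
\begin{proof}
In both parts $W_0<\infty$ a.s., by \eqref{sand}. Write $W_{n+1}=W_n+S_n-A_n+I_n$, where the idle time satisfies $0\le I_n\le A_n$. The variable $W_1-W_0$ is integrable. Its absolute value dominates $\min(W_1,K)-\min(W_0,K)$, which has mean zero. Letting $K\to\infty$ gives $E(W_1-W_0)=0$, so $I_0=0$ a.s.

Let $x_n$ and $y_n$ be the centered sums of $A_1,\ldots,A_n$ and $S_1,\ldots,S_n$. Then $D_n:=y_n-x_n=W_{n+1}-W_1$ is tight. Hence $x_n/\sqrt n$ and $y_n/\sqrt n$ have the same normal limit, which proves (a). Let $\sigma^2$ be the common variance.

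In (b), $E(W_0)<\infty$ by \eqref{sand}, so the $D_n$ are uniformly integrable. Therefore
\begin{equation}\label{sin}
\sqrt n\,E\Big(\sin\frac{y_n}{\sqrt n}-\sin\frac{x_n}{\sqrt n}\Big)=E\Big((W_{n+1}-W_1)\cos\frac{x_n}{\sqrt n}\Big)+o(1),
\end{equation}
the error being at most $E\min(2|D_n|,D_n^2/\sqrt n)$. By R\'enyi's mixing form of the central limit theorem \cite{renyi}, $E(Z\cos(x_n/\sqrt n))\to E(Z)e^{-\sigma^2/2}$ for every integrable $Z$ on the same probability space. We apply this with $Z=W_1$. After a shift by $n$, the term with $W_{n+1}$ is handled by the same result for $A_0,A_{-1},\ldots$. So the right-hand side of \eqref{sin} tends to $0$.

Expanding the characteristic functions to third order shows that the left-hand side tends to $-e^{-\sigma^2/2}(m_G-m_F)/6$, where $m_F,m_G$ are the third central moments. Thus $m_F=m_G$.
\end{proof}

Theorems \ref{thmax} and \ref{thmin} together give the following classification.

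\begin{corollary}\label{cor}
Let $F$ and $G$ be spread out, with equal means and finite moments of all orders. At load one, the set of $p>0$ for which some joining has $E(M_0^p)<\infty$ is
\[
\begin{cases}
\emptyset&\text{if the variances differ,}\\
(0,1)&\text{if the variances agree and the third moments differ,}\\
(0,\infty)&\text{if the variances and the third moments agree.}
\end{cases}
\]
The same holds for $V_0$ and $W_0$.
\end{corollary}

\section{A more general case}\label{secgen}
We now consider a prescribed copula, and then loads below one. The first result shows that the stable joinings can look locally like any copula model, including the FGM model of \cite{dim}.

\begin{proposition}\label{prcop}
Assume the hypotheses of Theorem \ref{thmax}, and let $\mathsf C$ be any bivariate copula. There is a sequence of ergodic joinings, each with $E(M_0^p)<\infty$ at load one, whose finite-dimensional distributions converge weakly to those of i.i.d.\ pairs with copula $\mathsf C$ and marginals $F,G$.
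\end{proposition}
\begin{proof}
Use the proof of Theorem \ref{thmax} with block length $m$. For each block draw i.i.d.\ pairs $(u_i,v_i)_{i\le m}$ from $\mathsf C$, independently of everything else. Reorder the interarrival times of the block to have the ranks of the $u_i$, and its service times to have the ranks of the $v_i$. Each of the two rank vectors is a uniform permutation, so both sequences remain i.i.d. The joining remains ergodic, and the bound of Lemma \ref{lblock} still holds.

As $m\to\infty$, any fixed finite set of customers lies in a single block with probability tending to one. By the Glivenko-Cantelli theorem, the pair in position $i$ differs from $(F^{-1}(u_i),G^{-1}(v_i))$ by an amount that tends to zero in probability.
\end{proof}

Waiting times are increasing in $\rho$. A joining from Theorem \ref{thmax} therefore keeps $E(M_0^p)$ bounded over all $\rho\le1$. For unequal variances, the next result gives the best that dependence can do in heavy traffic.

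\begin{proposition}\label{prht}
Let $F$ and $G$ have mean one and finite positive variances $\sigma_A^2$ and $\sigma_S^2$. Taking the infimum over all joinings at load $\rho$,
\[
\lim_{\rho\uparrow1}(1-\rho)\inf E(M_0)=\lim_{\rho\uparrow1}(1-\rho)\inf E(V_0)=\frac{(\sigma_S-\sigma_A)^2}{2}.
\]
\end{proposition}
\begin{proof}
By \eqref{sand} it suffices to treat $W_0$. For centered i.i.d.\ variables $\xi_i$ with variance $s^2$, let $\mathcal L(\xi,u)=\sup_{k\ge0}\sum_{i=1}^k(\xi_{-i}-u)$. Kingman's bound and heavy-traffic theorem state that $uE\mathcal L(\xi,u)\le s^2/2$, with equality in the limit $u\downarrow0$; see \cite[Chapter X]{asmussen}.

Put $\epsilon=1-\rho$. For every joining and every $u>0$,
\[
\mathcal L(\rho(S-1),\epsilon+u)\le W_0+\mathcal L(A-1,u),\qquad\mathcal L(1-A,\epsilon+u)\le W_0+\mathcal L(\rho(1-S),u).
\]
Use the first inequality if $\sigma_S>\sigma_A$ and the second if $\sigma_A>\sigma_S$, with $u=\epsilon\min(\sigma_S,\sigma_A)/|\sigma_S-\sigma_A|$. Taking expectations gives the lower bound, which is trivial if $\sigma_S=\sigma_A$.

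For the upper bound apply Lemma \ref{lblock} to i.i.d.\ comonotone pairs $(\bar A_b,\bar S_b)$. Kingman's bound gives $E(W_0)\le\Var(\rho\bar S-\bar A)/(2m\epsilon)+2m$. By the central limit theorem, the standardized quantile functions of $F^{*m}$ and $G^{*m}$ converge in $L^2(0,1)$ to the normal one. Hence $\Var(\bar S-\bar A)/m\to(\sigma_S-\sigma_A)^2$. Let $\rho\uparrow1$ and then $m\to\infty$.
\end{proof}

\section{Numerical results}\label{secnum}
We compare the FGM model with general joinings for Poisson arrivals of rate one, so that the first three moments of $A$ are $1,2,6$. We take three service distributions with mean one:
\begin{itemize}
\item $G_1$ is uniform on $[0,2]$;
\item $G_2$ is lognormal with variance one;
\item $G_3$ is uniform on $[0,1]$, $[0,2]$ or $[0,5]$ with probabilities $1/2$, $1/3$ and $1/6$.
\end{itemize}
For i.i.d.\ pairs under the FGM copula with parameter $\theta\in[-1,1]$, Hoeffding's covariance formula gives $\mathrm{Cov}(S,A)=\frac\theta2\int_0^\infty G(x)(1-G(x))dx$. Kingman's theorem gives $(1-\rho)E(M_0)\to\Var(S-A)/2$. Table \ref{tab} lists this limit, the limit in Proposition \ref{prht}, and the conclusion of Corollary \ref{cor}.

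\begin{table}[ht]
\centering
\begin{tabular}{ccccc}
\hline
Service law&First three moments&FGM limit&Best limit&Attainable $p$ at $\rho=1$\\
\hline
$G_1$&$1,\ 4/3,\ 2$&$0.667-0.167\,\theta$&$0.089$&none\\
$G_2$&$1,\ 2,\ 8$&$1-0.222\,\theta$&$0$&$0<p<1$\\
$G_3$&$1,\ 2,\ 6$&$1-0.242\,\theta$&$0$&every $p>0$\\
\hline
\end{tabular}
\caption{Limits of $(1-\rho)E(M_0)$, and orders $p$ for which $E(M_0^p)$ can be finite at load one.}
\label{tab}
\end{table}

The FGM limits decrease in $\theta$. This agrees with \cite{muller}, and it is opposite to the trend described for the $M/M/1$ queue in \cite[Section 5]{dim}. In all three examples the FGM copula changes the heavy-traffic constant by at most a quarter, and the queue is unstable at load one. With $G_2$ or $G_3$, a suitable joining makes the same $M/G/1$ queue stable at load one, with a server that is never idle.

\begin{thebibliography}{99}
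\bibitem{aldous} D.~J. Aldous and H. Thorisson. Shift-coupling. \emph{Stochastic Processes and their Applications}, 44:1--14, 1993.
\bibitem{araman} V.~F. Araman and P.~W. Glynn. Stability of a queue fed by scheduled traffic at critical loading. arXiv:2212.04164, 2022.
\bibitem{asmussen} S. Asmussen. \emph{Applied Probability and Queues}. Springer, second edition, 2003.
\bibitem{bartfai} P. B\'artfai. Die Bestimmung der zu einem wiederkehrenden Prozess geh\"orenden Verteilungsfunktion aus den mit Fehlern behafteten Daten einer einzigen Realisation. \emph{Studia Sci. Math. Hungar.}, 1:161--168, 1966.
\bibitem{bgl} S.~G. Bobkov, I. Gentil, and M. Ledoux. Hypercontractivity of Hamilton-Jacobi equations. \emph{J. Math. Pures Appl.}, 80:669--696, 2001.
\bibitem{boxpen} O. Boxma and J. Pender. Overlap times in the G/G/1 queue via Laplace transforms. \emph{Queueing Systems}, 109(1):10, 2025.
\bibitem{dim} I. Dimitriou. On the overlap times in queues with dependence under a Farlie-Gumbel-Morgenstern copula. arXiv:2509.14100, 2025.
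\bibitem{jara} P. Gon\c{c}alves and M. Jara. Nonlinear fluctuations of weakly asymmetric interacting particle systems. \emph{Arch. Ration. Mech. Anal.}, 212:597--644, 2014.
\bibitem{griffeath} D. Griffeath. A maximal coupling for Markov chains. \emph{Z. Wahrsch. verw. Gebiete}, 31:95--106, 1975.
\bibitem{gut} A. Gut. \emph{Stopped Random Walks}. Springer, second edition, 2009.
\bibitem{harris} T.~E. Harris. A lower bound for the critical probability in a certain percolation process. \emph{Proc. Cambridge Philos. Soc.}, 56:13--20, 1960.
\bibitem{kang} K. Kang, S. Doroudi, M. Delasay, and A. Wickeham. A queueing-theoretic framework for evaluating transmission risks in service facilities during a pandemic. \emph{Production and Operations Management}, 32(5):1453--1470, 2023.
\bibitem{kmt} J. Koml\'os, P. Major, and G. Tusn\'ady. An approximation of partial sums of independent RV's, and the sample DF. I, II. \emph{Z. Wahrsch. verw. Gebiete}, 32:111--131, 1975, and 34:33--58, 1976.
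\bibitem{loynes} R.~M. Loynes. The stability of a queue with non-independent inter-arrival and service times. \emph{Proc. Cambridge Philos. Soc.}, 58:497--520, 1962.
\bibitem{muller} A. M\"uller. On the waiting times in queues with dependency between interarrival and service times. \emph{Operations Research Letters}, 26:43--47, 2000.
\bibitem{newman} L. Newman and J. Pender. When lines become contagious: Analyzing the spread of infection in the M/M/1 queue. arXiv:2610.09019, 2026.
\bibitem{palomo21} S. Palomo and J. Pender. Measuring the overlap with other customers in the single server queue. In \emph{2021 Winter Simulation Conference}, pages 1--12. IEEE, 2021.
\bibitem{palomo} S. Palomo and J. Pender. The maximum overlap time in the M/M/1 queue. \emph{Statistics \& Probability Letters}, 219:110322, 2025.
\bibitem{renyi} A. R\'enyi. On mixing sequences of sets. \emph{Acta Math. Acad. Sci. Hungar.}, 9:215--228, 1958.
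\bibitem{rio} E. Rio. Upper bounds for minimal distances in the central limit theorem. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 45:802--817, 2009.
\bibitem{strassen} V. Strassen. The existence of probability measures with given marginals. \emph{Ann. Math. Statist.}, 36:423--439, 1965.
\bibitem{villani} C. Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.
\end{thebibliography}
\end{document}
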